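# An Elementary Regret Analysis of Guided Diffusion for Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adachi, Yang, Wang and Liu bounded the expected simple regret of guided-diffusion black-box optimization by a score-learning term and a search term governed by *mass lift*. Their proof relies on ReLU approximation rates, pseudodimension bounds for deep networks, and a localized oracle inequality. We prove their end-to-end theorem, for the same algorithm and under the same assumptions, without any of these tools. On a finite domain, the fluctuation of the empirical risk is a finite sum of one-dimensional integrals whose integrands do not involve the network. Bernstein's inequality for a single sample mean, followed by Fubini's theorem, then gives a sub-Gaussian tail for the score error. The argument also sharpens the theorem: the score-learning term becomes $O(T^{-1/2})$, and the regret on each fixed problem decays exponentially.

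## 1 Introduction

**Optimization by guided sampling.** Spaces of molecules or crystals are too large for an acquisition function to be maximized exactly. Guided-diffusion black-box optimization (GDBO) instead tilts a pretrained generator toward a learned score, draws a pool of candidates, and evaluates the best of them [2, 3].

**The existing guarantee.** Adachi et al. [1] proved an end-to-end regret theorem for this procedure. It bounds the probability of missing every optimizer in terms of the mass that the sampler places on the optimizers, and it adds the error of the learned score. With an accurate sampler it yields
$$
r_T=O\big(T^{-\vartheta_a}(\log T)^{c_a}+T^{-1-\kappa_a}+T^{-1-\kappa_{\rm sam}}+e^{-\lambda_{\rm BO}T}\big),\tag{1}
$$
where $\vartheta_a<1/2$ is a nonparametric learning exponent.

**Where the difficulty lies.** The search part of that proof is a short recursion. The score-learning part imports three substantial results, of the kinds established in [4], [5] and [6]: approximation rates for smooth functions by ReLU networks, a capacity bound for those networks, and a localized oracle inequality for empirical risk minimization (ERM). It then balances approximation against capacity. Finiteness of the domain enters only at the end, to convert an $L_2$ bound into a uniform one.

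**Our contributions.** We use finiteness at the start, and all three imported results become unnecessary, along with the balancing step. Two short lemmas replace them. The first writes down a network of fixed architecture that nearly interpolates the target. The second bounds the ERM error by one random variable that does not depend on the network class. The only concentration result we use is the scalar Bernstein inequality. We recover Theorems 3.1–3.3 and Corollary 3.4 of [1] in their formal versions, with $T^{-1/2}$ in place of the first term of (1).

## 2 Setup and background

We follow the setting of [1]. A pretrained generator $p_0$ has finite support $\mathcal X$. Querying $X\in\mathcal X$ returns $Y=f(X)+\xi$, where the noise $\xi$ is independent. Let $f^\star$ be the maximum of $f$, attained on the set $\mathcal X^\star$. We exclude constant $f$, for which every design is optimal, and write
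$$
p_0^\star=p_0(\mathcal X^\star),\qquad R_f=f^\star-\min_x f(x),\qquad \Delta_f=f^\star-\max_{x\notin\mathcal X^\star}f(x)>0 .
$$
The set of designs evaluated by the end of round $t$ is $\mathcal D_t$. The regret of the recommendation $\widehat x_T$ is $r_T=\mathbb E[f^\star-f(\widehat x_T)]$.

### 2.1 Guided sampling

> **Algorithm 1 (the GDBO template of [1]).** For $t=1,\dots,T$:
> 1. Fit a score $\widehat a_t$ and form $\widehat q_t(x)\propto p_0(x)e^{\beta_t\widehat a_t(x)}$, with $\beta_t\ge0$.
> 2. Fine-tune a sampler toward $\widehat q_t$. Call its terminal law $\nu_t$.
> 3. Draw a pool of $N_t$ candidates from $\nu_t$ and $J_t$ refresh samples from $p_0$.
> 4. Evaluate the refresh samples and the $K_t\ge1$ candidates with the highest scores.
>
> Return $\widehat x_T\in\arg\max_{x\in\mathcal D_T}\widehat a_T(x)$.

### 2.2 Learning the score

The learned score $\widehat a_t=G\circ\widehat g_t\circ\Psi$ estimates an ideal score $a_t=G\circ g^\star_{\zeta_t}\circ\Psi$. Here $\Psi:\mathcal X\to[0,1]^d$ is a feature map, $G$ is a link, and $\zeta_t$ indexes the acquisition function. The function $\widehat g_t$ is a clipped ReLU network fitted by ERM to $n_t$ labeled samples from $p_0$. The score error is
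$$
\varepsilon_t:=\max_{x\in\mathcal X}|\widehat a_t(x)-a_t(x)| .
$$
Let $P_\Psi$ be the law of $\Psi(X)$ under $p_0$, with support $S$ and smallest atom $p_{\min}$. The score-learning theorem of [1] allows its constants to depend on $p_{\min}$. Ours depend on the domain through no other quantity.

## 3 A regret bound based on a single score tail

Write $\mathcal U_\gamma=\{x:f^\star-f(x)\le\gamma\}$, and let $E_t=\{\mathcal D_t\cap\mathcal X^\star=\varnothing\}$ be the event that no optimizer has been evaluated.

### 3.1 Standing assumptions

The assumptions are those of [1]. Appendix B states them precisely.

- **(A1)** The domain is finite.
- **(A2)** A gap in $f$ is at most $L_a$ times the corresponding gap in $a_t$.
- **(A3)** The targets $g^\star_\zeta$ lie in a Besov ball and are learned by clipped-ReLU ERM. The risk has quadratic curvature, and the loss has a sub-exponential Lipschitz envelope.
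- **(A4)** The shortfall of $\nu_t(\mathcal X^\star)$ below $\widehat q_t(\mathcal X^\star)$ has mean square at most $\delta_t^2$.

### 3.2 The end-to-end bound

**Theorem 3.1 (Regret decomposition, informal).** For every $\gamma\ge0$,
$$
r_T\le\gamma+2L_a\,\mathbb E\varepsilon_T+R_f\,\mathbb P(\mathcal D_T\cap\mathcal U_\gamma=\varnothing).
$$
See Theorem D.1 for the formal version.

The new argument concerns the middle term.

**Theorem 3.2 (Score tail, informal).** For every $\eta>0$,
$$
\mathbb P(\varepsilon_t>\eta)\le Ce^{-cn_t\eta^2}.
$$
Hence $\mathbb E\varepsilon_t=O(t^{-1/2})$, and for each $\vartheta<1/2$ the probability that $\varepsilon_t>t^{-\vartheta}$ decays faster than every power of $t$. See Theorem C.3.

For the search term, suppose that outside an event of probability $u_t$ we have $\widehat q_t(\mathcal X^\star)\ge\ell_t$, and selection keeps an optimizer if the pool has one. For a slack $\omega_t>0$, set
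$$
m_t=(\ell_t-\omega_t)_+,\qquad \lambda_t=J_t\Lambda(p_0^\star)+N_t\Lambda(m_t),\qquad \Lambda(v)=-\log(1-v).\tag{2}
$$

**Theorem 3.3 (End-to-end bound, informal).** For $1\le t_0\le T$,
$$
\mathbb P(E_T)\le\exp\Big(-\sum_{t=t_0}^T\lambda_t\Big)+\sum_{t=t_0}^T\exp\Big(-\sum_{j=t+1}^T\lambda_j\Big)\Big(u_t+\frac{\delta_t^2}{\omega_t^2}\Big),\tag{3}
$$
and $r_T\le O(T^{-1/2})+R_f\,\mathbb P(E_T)$. See Theorem E.1.

**Corollary 3.4 (Rates, informal).** If eventually $J_t,N_t\ge1$, $\ell_t\ge\ell_\star>0$ and $\delta_t^2=O(t^{-1-\kappa_{\rm sam}})$, then (1) holds with $T^{-1/2}$ as its first term. Moreover, $r_T$ decays exponentially whenever $J_t\ge1$ eventually. See Corollaries E.2 and E.3.

**Interpretation.** Under these assumptions, the polynomial terms of (1) are not asymptotic floors for the regret. The exponential rate can be extremely small, however, so plateaus at practical budgets remain possible. The effect of guidance is described by the finite-budget bound (3).

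## 4 How finiteness enters the proof

### 4.1 Removing the network class

A loss increment is the integral of the derivative of the loss. Grouping the samples by feature value therefore writes each increment of the centered empirical risk as
$$
\sum_{z\in S}\int_{g(z)}^{h(z)}D_z(u)\,du,
$$
where $D_z(u)$ is an ordinary centered sample mean. The networks $g$ and $h$ appear only in the limits of integration.

We split $|D_z(u)|$ at a deterministic threshold. Curvature of the risk absorbs the part below the threshold. The part above it is nonnegative, so we may integrate it over the whole range of $u$. The networks have now disappeared, and the expectation can be bounded one $u$ at a time. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs.*

| Step | Proof in [1] | Present proof |
|---|---|---|
| Approximation | ReLU rates for Hölder classes on the whole cube | A maximum of finitely many cones (Lemma C.1) |
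| Capacity | Pseudodimension of deep networks | Not needed |
| Estimation | Localized oracle inequality with an unbounded envelope | Scalar Bernstein and Fubini (Lemma C.2) |
| Network size | Bias–variance balance | Any size growing at least like a power of the sample size |
| Search | Mass-event lemma, conditioning, recursion | The same recursion, from one pointwise inequality |

### 4.2 Related work

**Guided-diffusion optimization.** The framework and the theorem are due to Adachi et al. [1]. Our Appendices D and E condense their calibration argument and their recursion. They also observed that refresh samples alone make the miss probability exponentially small [1, Theorem F.6], although that route still uses their score-learning theorem. Hu et al. [7] study a different guided sampler and bound its distributional error.

**Minimum-contrast estimation.** Exponential tails for finite-dimensional estimators are classical [8, 9], and Golubev and Spokoiny [10] obtain such bounds without covering numbers. Absorbing fluctuations into a quadratic term is the offset idea of Liang, Rakhlin and Sridharan [11]. Controlling a process through the integral of its derivative is also a standard device. Our contribution is to reduce the theorem of [1] to this setting and to give a short direct proof there.

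**Explicit networks.** The maximum of cones is McShane's extension formula [12]. Its realization by ReLU networks appears in [13], and with logarithmic depth in [14].

**Random search and pure exploration.** Multiplying conditional miss probabilities is the classical argument for random search [15]. Exponential simple regret under uniform exploration of finitely many arms is shown in [16]. Corollary E.3 is its analogue for Algorithm 1.

## 5 Conclusion

The end-to-end theorem of [1] follows from an explicit network, a one-dimensional integral estimate, and a recursion. The capacity of the network class plays no part in it. As in [1], the constants deteriorate when $p_{\min}$ is small. Explaining score learning at budgets far below the size of the domain will require a different, local analysis.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $S$, $k$ | The feature support $\Psi(\mathcal X)$ and its cardinality, so $k\le1/p_{\min}$ |
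| $Z$, $Z_i$ | The features $\Psi(X)$ and $\Psi(X_i)$ |
| $I$, $B$ | The compact clipping interval and its length $B>0$ |
| $\lVert g\rVert_\infty$ | The maximum of $\lvert g\rvert$ over $S$ |
| $v_+$ | $\max\{v,0\}$ |

The constants $C,c>0$ may change from line to line. They depend only on $p_{\min}$ and on the constants and the interval in Assumptions B.2–B.5. They never depend on $t$, $n$, $\zeta$ or $\eta$.

## B Formal Assumptions

The following correspond, in order, to Assumptions C.1–C.6 of [1]. We keep only the parts that the proofs use.

**Assumption B.1 (Finite domain).** The set $\mathcal X=\operatorname{supp}(p_0)$ is finite. In particular, $p_0^\star>0$ and $p_{\min}>0$.

**Assumption B.2 (Calibration).** There is $0<L_a<\infty$ such that, in every round, $f(x)\ge f(x')$ implies
$$f(x)-f(x')\le L_a\{a_t(x)-a_t(x')\}.$$

**Assumption B.3 (Reservoir).** Given $\zeta_t$, the $n_t$ training pairs of round $t$ are i.i.d. copies of $(X,Y)$ with $X\sim p_0$. For some $c_{\rm samp}>0$ and all large $t$, we have $n_t\ge c_{\rm samp}t$.

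**Assumption B.4 (Besov score).** We have $a_t=G\circ g^\star_{\zeta_t}\circ\Psi$, where $G:I\to\mathbb R$ is $L_G$-Lipschitz. Each $g^\star_\zeta$ takes values in $I$ and has norm at most $C_{\rm Bes}$ in $B^s_{p,q}([0,1]^d)$, with $s>d/p$.

**Assumption B.5 (Clipped-ReLU ERM).** Fix positive constants $C_L,C_U,C_S,C_B$. The class $\mathcal G_W$ consists of the ReLU networks, with output clipped to $I$, whose depth, width, number of parameters and parameter magnitudes are at most $C_L\log(eW)$, $C_UW$, $C_SW$ and $W^{C_B}$, respectively. For a loss $\varphi_\zeta$, define
$$
\mathcal R_{\zeta,n}(g)=\frac1n\sum_{i=1}^n\varphi_\zeta(Y_i,g(Z_i)),\qquad \mathcal R_\zeta(g)=\mathbb E\,\varphi_\zeta(Y,g(Z)).
$$
The network $\widehat g_t$ minimizes $\mathcal R_{\zeta_t,n_t}$ over $\mathcal G_{W_{n_t}}$, for a deterministic sequence $(W_n)$. There are $\mu_0,r_0,\sigma>0$ such that, for all $\zeta$, all clipped networks $g$ and all $u,v\in I$,
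$$
\mathcal R_\zeta(g)-\mathcal R_\zeta(g^\star_\zeta)\ge\mu_0\min\big\{\|g-g^\star_\zeta\|^2_{L_2(P_\Psi)},\,r_0^2\big\},\tag{4}
$$
$$
|\varphi_\zeta(y,u)-\varphi_\zeta(y,v)|\le M_\zeta(y)\,|u-v|,\qquad \mathbb E\,e^{M_\zeta(Y)/\sigma}\le2.\tag{5}
$$

**Assumption B.6 (Terminal mass).** Given the past, $\widehat a_t$ and $\nu_t$, the draws of round $t$ are independent. Candidates have law $\nu_t$ and refresh samples have law $p_0$. For a deterministic $\delta_t$,
$$
\mathbb E\,\{\widehat q_t(\mathcal X^\star)-\nu_t(\mathcal X^\star)\}_+^2\le\delta_t^2 .
$$

**Remark (Conditions that [1] states in words).** Assumption B.3 is the independence of index and reservoir, in the form used in [1, Lemma D.2]. Condition (5) is the sub-exponential Lipschitz envelope. Condition (4) expresses unique minimization and local quadratic curvature, uniformly in $\zeta$. Outside the ball of radius $r_0$ it asks only for a positive lower bound. For each $\zeta$, such a bound follows from uniqueness and the compactness of $I^S$.

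Any proof needs this bound to be uniform in $\zeta$. To see this, take $k=1$, $I=[0,1]$, a bounded, centered, nonconstant $Y$, and
$$\varphi_\zeta(y,u)=u^2(1-u)^2+\zeta u^2+yu,\qquad \zeta=1/n.$$
The risk has the unique minimizer $0$ and is at least $u^2/4$ on $[0,1/2]$. Yet the ERM exceeds $1/2$ whenever the sample mean of $Y$ is below $-2/n$, an event whose probability tends to $1/2$.

## C Score Learning on a Finite Support

We use two textbook facts.

**Bernstein's inequality** [17, Section 2.8]. There is an absolute $c_0>0$ such that, if $U_1,\dots,U_n$ are i.i.d. and $\mathbb Ee^{|U_1|/\sigma}\le2$, then for all $\tau>0$,
$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big|>\tau\Big)\le2\exp\Big(-c_0n\min\Big\{\frac{\tau^2}{\sigma^2},\frac\tau\sigma\Big\}\Big).\tag{6}
$$

**Besov embedding** [18, Section 2.7.1]. For $0<\alpha<\min\{1,s-d/p\}$, bounded sets of $B^s_{p,q}$ are uniformly $\alpha$-Hölder. Fixing such an $\alpha$, Assumption B.4 gives $H>0$ with
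$$
|g^\star_\zeta(z)-g^\star_\zeta(w)|\le H\|z-w\|_1^\alpha\qquad\text{for all }\zeta\text{ and all }z,w\in S.\tag{7}
$$
The embedding serves only to make the constants independent of the spacing of $S$. On a fixed domain, (7) is automatic with $\alpha=1$ and $H=B/\min_{z\ne w}\|z-w\|_1$.

**Lemma C.1 (Near-interpolation with a fixed architecture).** Suppose Assumptions B.1, B.4 and B.5 hold, and $W_n\ge c_Wn^b$ for some $b,c_W>0$. There is $n_0$ such that, for all $n\ge n_0$ and all $\zeta$, some $\widetilde g\in\mathcal G_{W_n}$ satisfies $\|\widetilde g-g^\star_\zeta\|_\infty\le1/n$. The threshold $n_0$ depends on $S$ only through $k$.

*Proof.* Write $g^\star=g^\star_\zeta$, put $L=B(Hn)^{1/\alpha}$, and define
$$
\widetilde g(z)=\max_{w\in S}\{g^\star(w)-L\|z-w\|_1\}.
$$
Fix $z\in S$. The term $w=z$ equals $g^\star(z)$. A term with $\|z-w\|_1\ge B/L$ is at most $g^\star(w)-B\le g^\star(z)$. By (7), every other term is at most $g^\star(z)+H(B/L)^\alpha=g^\star(z)+1/n$. Thus $\|\widetilde g-g^\star\|_\infty\le1/n$, and clipping to $I$ preserves this bound.

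To realize $\widetilde g$, compute the $k$ distances in one layer using $|v|=v_++(-v)_+$. Multiply them by $L$ in $h$ layers, each with weight $L^{1/h}$. Then take the maximum along a binary tree, using $\max\{u,v\}=(u-v)_++v_+-(-v)_+$. The architecture depends only on $(k,d,h)$, and every parameter is at most $\max\{1,L^{1/h},2\max_{u\in I}|u|\}$ in magnitude.

Fix an integer $h>1/(\alpha bC_B)$, so that $L^{1/h}=o(W_n^{C_B})$. Since $W_n\to\infty$, all four constraints defining $\mathcal G_{W_n}$ hold for large $n$. ∎

**Lemma C.2 (ERM without a capacity bound).** Suppose Assumptions B.1, B.4 and B.5 hold. Fix $\zeta$ and $n$, and suppose that some $\widetilde g\in\mathcal G_W$ satisfies $\|\widetilde g-g^\star_\zeta\|_\infty\le1/n$. Let $\widehat g$ minimize $\mathcal R_{\zeta,n}$ over $\mathcal G_W$, for $n$ i.i.d. copies of $(X,Y)$. Then, with constants independent of $W$,
$$
\mathbb P(\|\widehat g-g^\star_\zeta\|_\infty>\eta)\le Ce^{-cn\eta^2}\qquad\text{for all }\eta>0 .
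$$

*Proof.* Drop the index $\zeta$ and set $\rho=\|\widehat g-g^\star\|_\infty$. Since $p_{\min}\rho^2\le\|\widehat g-g^\star\|_{L_2(P_\Psi)}^2\le B^2$, condition (4) gives
$$
\mathcal R(\widehat g)-\mathcal R(g^\star)\ge\mu\rho^2,\qquad \mu:=\mu_0\,p_{\min}\min\{1,r_0^2/B^2\}.
$$
Condition (5) gives $\mathbb EM\le\sigma$ and $\mathbb EM^2\le2\sigma^2$. We may assume $\eta\le B$, since $\rho\le B$. We may also assume $n\eta^2\ge\max\{1,4\sigma/\mu\}$, since otherwise the claim holds for a suitable choice of constants.

*Step 1: write the fluctuation as an integral.* For $u$ in the interior of $I$, let $\varphi'(y,u)=\limsup_{j\to\infty}j\{\varphi(y,u+1/j)-\varphi(y,u)\}$. This function is jointly measurable, satisfies $|\varphi'(y,u)|\le M(y)$, and is almost everywhere the derivative of the Lipschitz function $\varphi(y,\cdot)$. Define
$$
D_z(u)=\frac1n\sum_{i=1}^n\mathbf 1\{Z_i=z\}\,\varphi'(Y_i,u)-\mathbb E\big[\mathbf 1\{Z=z\}\,\varphi'(Y,u)\big].
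$$
By the fundamental theorem of calculus and Fubini's theorem, for every sample and all $g,h:S\to I$,
$$
(\mathcal R_n-\mathcal R)(h)-(\mathcal R_n-\mathcal R)(g)=\sum_{z\in S}\int_{g(z)}^{h(z)}D_z(u)\,du .
$$
We have $\mathcal R_n(\widehat g)\le\mathcal R_n(\widetilde g)$ and $\mathcal R(\widetilde g)-\mathcal R(g^\star)\le\sigma/n$. Therefore
$$
\mu\rho^2\le\frac\sigma n+\sum_{z\in S}\int_{\widehat g(z)}^{\widetilde g(z)}D_z(u)\,du.\tag{8}
$$

*Step 2: remove the networks.* Put $\theta=\mu/(16k)$ and
$$
\tau_z(u)=\theta\,\{\eta+|u-g^\star(z)|\},\qquad V=\sum_{z\in S}\int_I\big(|D_z(u)|-\tau_z(u)\big)_+\,du .
$$
Suppose $\rho>\eta$. Since $1/n\le\eta$, both $\widehat g(z)$ and $\widetilde g(z)$ lie within $\rho$ of $g^\star(z)$. Each interval in (8) thus has length at most $2\rho$, and $\tau_z\le2\theta\rho$ on it. Using $|D_z|\le\tau_z+(|D_z|-\tau_z)_+$ and $\sigma/n\le\mu\eta^2/4$, we obtain
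$$
\mu\rho^2\le\frac{\mu\rho^2}4+4k\theta\rho^2+V=\frac{\mu\rho^2}2+V .
$$
Hence $\rho>\eta$ implies $V>\mu\eta^2/2$.

*Step 3: take expectations.* Fix $z$ and $u$. The variable $D_z(u)$ is a centered mean of i.i.d. terms dominated by $M(Y_i)$, so $\mathbb ED_z(u)^2\le2\sigma^2/n$. Because $\tau_z(u)\le2\theta B$, inequality (6) gives $\mathbb P(|D_z(u)|>\tau_z(u))\le2e^{-cn\tau_z(u)^2}$. By Cauchy–Schwarz,
$$
\mathbb E\big(|D_z(u)|-\tau_z(u)\big)_+\le\Big\{\mathbb ED_z(u)^2\;\mathbb P\big(|D_z(u)|>\tau_z(u)\big)\Big\}^{1/2}\le\frac C{\sqrt n}\,e^{-cn\eta^2}e^{-cn(u-g^\star(z))^2}.
$$
The Gaussian integral over $u$ contributes another factor $C/\sqrt n$. Summing over $z$ gives $\mathbb EV\le Cn^{-1}e^{-cn\eta^2}$. By Markov's inequality and $n\eta^2\ge1$,
$$
\mathbb P(\rho>\eta)\le\frac{2\,\mathbb EV}{\mu\eta^2}\le Ce^{-cn\eta^2}.\qquad∎
$$

**Theorem C.3 (Score-learning rate).** Suppose Assumptions B.1 and B.3–B.5 hold, and $W_n\ge c_Wn^b$ for some $b,c_W>0$. Then, with constants that may also depend on $b$ and $c_W$,
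$$
\mathbb P(\varepsilon_t>\eta)\le Ce^{-cn_t\eta^2}\qquad\text{for all }\eta>0.\tag{9}
$$
Consequently, for every $\vartheta<1/2$ and $\kappa>0$,
$$
\mathbb E\varepsilon_t\le Cn_t^{-1/2},\qquad \mathbb P(\varepsilon_t>n_t^{-\vartheta})\le C_{\vartheta,\kappa}\,n_t^{-1-\kappa}.\tag{10}
$$

*Proof.* Condition on $\zeta_t$ and note that $\varepsilon_t\le L_G\|\widehat g_t-g^\star_{\zeta_t}\|_\infty$. For $n_t\ge n_0$, Lemmas C.1 and C.2 give (9). For $n_t<n_0$, the event is empty unless $n_t\eta^2\le n_0L_G^2B^2$, so (9) holds after adjusting the constants. Integrating (9) over $\eta$ gives the first bound in (10). Taking $\eta=n_t^{-\vartheta}$ gives the second. ∎

The balanced size in [1] is $W_n=\lfloor n^{d/(2\bar s+d)}\rfloor\vee2$, for any $0<\bar s<s-d/p$, and it meets our growth condition. The corresponding exponent is $\vartheta_a=\bar s/(2\bar s+d)<1/2$. Thus (10) contains both conclusions of [1, Theorem D.6], with $c_a=0$.

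## D Score Calibration

Assumption B.2 and the definition of $\varepsilon_t$ give, for all $x,x'\in\mathcal X$,
$$
f(x)-f(x')\le L_a\{\widehat a_t(x)-\widehat a_t(x')+2\varepsilon_t\}_+.\tag{11}
$$
When $f(x)<f(x')$, this holds because the left side is negative. Theorem E.2 and Proposition F.2 of [1] both follow from (11).

**Theorem D.1 (Formal regret decomposition).** Under Assumptions B.1 and B.2, for every $\gamma\ge0$,
$$
r_T\le\gamma+2L_a\,\mathbb E\varepsilon_T+R_f\,\mathbb P(\mathcal D_T\cap\mathcal U_\gamma=\varnothing).
$$

*Proof.* If there is an $x\in\mathcal D_T\cap\mathcal U_\gamma$, then $\widehat a_T(x)\le\widehat a_T(\widehat x_T)$, and (11) gives $f^\star-f(\widehat x_T)\le\gamma+2L_a\varepsilon_T$. Otherwise the regret is at most $R_f$. Take expectations. ∎

**Proposition D.2 (Ranking and target mass).** Suppose Assumptions B.1 and B.2 hold. On the event $\mathsf G_t^\star=\{\varepsilon_t\le\Delta_f/(4L_a)\}$, the score $\widehat a_t$ ranks all optimizers strictly above all other designs, and
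$$
\widehat q_t(\mathcal X^\star)\ge\Big[1+\frac{1-p_0^\star}{p_0^\star}\,e^{-\beta_t\Delta_f/(2L_a)}\Big]^{-1}.\tag{12}
$$

*Proof.* For $x\in\mathcal X^\star$ and $x'\notin\mathcal X^\star$, inequality (11) gives $\widehat a_t(x)-\widehat a_t(x')\ge\Delta_f/(2L_a)$. Hence
$$
\widehat q_t(x')\,p_0(x)\le e^{-\beta_t\Delta_f/(2L_a)}\,\widehat q_t(x)\,p_0(x').
$$
Sum over all such pairs and solve for $\widehat q_t(\mathcal X^\star)$. ∎

## E Miss Probability and the End-to-End Theorem

**Theorem E.1 (Formal end-to-end bound).** Suppose Assumptions B.1 and B.6 hold, and fix numbers $\ell_t\in[0,1]$ and $\omega_t>0$. Let $\mathsf G_t$ be any event on which $\widehat q_t(\mathcal X^\star)\ge\ell_t$ and on which round $t$ evaluates an optimizer if its pool contains one. Put $u_t=\mathbb P(\mathsf G_t^c)$, and define $m_t$ and $\lambda_t$ by (2). Then the miss bound (3) holds for all $1\le t_0\le T$.

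Suppose that Assumption B.2 and the hypotheses of Theorem C.3 also hold. Then
$$
r_T\le O(T^{-1/2})+R_f\,\mathbb P(E_T).\tag{13}
$$
Moreover, one may take $\mathsf G_t=\mathsf G_t^\star$, with $\ell_t$ equal to the right side of (12). For this choice, $u_t\le Ce^{-cn_t\Delta_f^2}$ in every round, and $u_t\le C_{\vartheta_a,\kappa}\,n_t^{-1-\kappa}$ once $n_t^{-\vartheta_a}\le\Delta_f/(4L_a)$.

*Proof.* Let $F_t$ be the event that all $N_t+J_t$ draws of round $t$ avoid $\mathcal X^\star$. We claim that
$$
\mathbf 1_{E_t}\le\mathbf 1_{E_{t-1}}\mathbf 1\{\nu_t(\mathcal X^\star)\ge m_t\}\,\mathbf 1_{F_t}+\mathbf 1_{\mathsf G_t^c}+\frac{\{\widehat q_t(\mathcal X^\star)-\nu_t(\mathcal X^\star)\}_+^2}{\omega_t^2}.
$$
It suffices to check this on $E_t\cap\mathsf G_t$, where $E_{t-1}$ and $F_t$ both hold. If $\nu_t(\mathcal X^\star)\ge m_t$, the first term equals $1$. Otherwise $m_t>0$, so $\nu_t(\mathcal X^\star)<\ell_t-\omega_t$ and the last term exceeds $1$.

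Given the past, $\widehat a_t$ and $\nu_t$, the event $F_t$ has probability $(1-p_0^\star)^{J_t}(1-\nu_t(\mathcal X^\star))^{N_t}$. Taking expectations therefore yields
$$
\mathbb P(E_t)\le e^{-\lambda_t}\,\mathbb P(E_{t-1})+u_t+\delta_t^2/\omega_t^2 .
$$
Iterating from $\mathbb P(E_{t_0-1})\le1$ proves (3).

Theorem D.1 with $\gamma=0$, together with (10) and $n_T\ge c_{\rm samp}T$, proves (13). Proposition D.2 shows that $\mathsf G_t^\star$ is admissible, and the two bounds on $u_t$ follow from (9) and (10). ∎

Taking $t_0=1$ gives [1, Theorem F.3]. Taking $t_0$ to be the score activation time gives [1, Theorem 3.3].

**Corollary E.2 (Formal clean rate).** Assume all hypotheses of Theorem E.1, and let $\kappa_a,\kappa_{\rm sam}>0$. Suppose that for $t>T_0$,
$$
J_t\ge J\ge1,\quad N_t\ge N\ge1,\quad \ell_t\ge\ell_\star>0,\quad u_t\le C_ut^{-1-\kappa_a},\quad \frac{\delta_t^2}{(\ell_\star/2)^2}\le C_{\rm sam}t^{-1-\kappa_{\rm sam}} .
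$$
Set $\lambda_{\rm BO}=J\Lambda(p_0^\star)+N\Lambda(\ell_\star/2)$. Then
$$
\mathbb P(E_T)\le e^{-\lambda_{\rm BO}(T-T_0)_+}+O(T^{-1-\kappa_a})+O(T^{-1-\kappa_{\rm sam}}),
$$
$$
r_T=O\big(T^{-1/2}+T^{-1-\kappa_a}+T^{-1-\kappa_{\rm sam}}+e^{-\lambda_{\rm BO}T}\big).
$$

*Proof.* We may assume $T>T_0$. Apply (3) with $t_0=T_0+1$ and $\omega_t=\ell_\star/2$, so that $\lambda_t\ge\lambda_{\rm BO}$. For $0\le j<T$ we have $T\le(j+1)(T-j)$. Hence, for every $v>0$,
$$
\sum_{j=0}^{T-1}e^{-\lambda_{\rm BO}j}(T-j)^{-v}\le T^{-v}\sum_{j\ge0}(j+1)^ve^{-\lambda_{\rm BO}j}=O(T^{-v}).
$$
This proves the miss bound, and (13) gives the regret bound. ∎

Since $\vartheta_a<1/2$, Corollary E.2 contains [1, Corollary F.5] and hence (1).

**Corollary E.3 (Exponential regret).** Suppose Assumptions B.1–B.6 hold, $W_n\ge c_Wn^b$, and $J_t\ge1$ for $t>T_0$. Then, with no restriction on $\delta_t$,
$$
r_T\le R_f\Big\{(1-p_0^\star)^{(T-T_0)_+}+Ce^{-cn_T\Delta_f^2}\Big\}.
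$$

*Proof.* The refresh samples give $\mathbb P(E_t)\le(1-p_0^\star)\,\mathbb P(E_{t-1})$ for $t>T_0$. On $E_T^c\cap\mathsf G_T^\star$, Proposition D.2 shows that $\widehat x_T\in\mathcal X^\star$. The probability that $\mathsf G_T^\star$ fails is bounded by (9). ∎

## F Limitations

**Size of the constants.** The statements in [1] leave the dependence on $p_{\min}$ unspecified. Their proof yields a prefactor $p_{\min}^{-1/2}$ in front of $n^{-\vartheta_a}$ [1, Remark D.7]. We obtain a better rate in $n$ but do not claim that prefactor. Their bound is itself uninformative until $n$ is of order at least $p_{\min}^{-1/(2\vartheta_a)}\ge k$, so neither analysis covers samples much smaller than the feature support. The miss bound (3) has no hidden constants and is identical to theirs.

**Scope.** Like the theorem it reproves, our argument concerns exact ERM on a nonadaptive reservoir and a finite domain. The sampler certificates, threshold contraction and local active-learning bounds of [1] are separate results and are not treated here.
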